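\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tf}{\tilde f}

\begin{document}

\title[Sharp oracle inequalities for monotone iterative methods]{Sharp Oracle Inequalities for Monotone Iterative Methods in Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the choice of the iteration index in a linear ill-posed problem with random noise. The only assumption on the linear iteration is that its error does not increase when the data are exact. It need not be a spectral method, so Kaczmarz, block and stochastic gradient iterations are included. We construct a rule whose mean square reconstruction error is at most $1+\nu$ times that of any iterate, plus a term of order $\nu^{-3}$ times the spectral radius of the covariance of that iterate, up to logarithms. The bound does not depend on the dimension, the condition number or the number of iterations. The power $\nu^{-3}$ is optimal, and monotonicity cannot be relaxed by any constant factor. For Landweber and relaxed Kaczmarz iterations in mildly ill-posed problems the remainder is $\mathcal O(1/n)$.
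\end{abstract}

\maketitle

\section{Introduction}

In tomography, geophysics and image restoration, the object of interest is seen only through a smoothing operator. The resulting equations are large and unstable. They are often treated by an iteration which is interrupted before it starts to reproduce the noise \cite{EHN}, and the moment of interruption has to be found from the data.

In statistical terms, we wish to recover an element $\tf$ of a Hilbert space $F$ from
\begin{equation}\label{model}
y(x_i)=A\tf(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the linear operator $A$ and the design are known, and the errors are independent and centered with known variance $\sigma^2$. A linear method produces estimators $f_k=R_ky$, $k\in\K=\{0,\dots,k_n\}$. We look for an index $\hat k$ whose risk is close to $\min_k\E\|f_k-\tf\|^2$.

Let $V_k$ and $S_k$ be the trace and the spectral radius of the covariance of $f_k$. For spectral methods $R_k=Q_k(A^*A)A^*$ and errors with Bernstein-type moments, Ferm\'{\i}n and Lude\~na \cite[Theorem 4.1]{FL} state a bound of the form
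\begin{equation}\label{old}
\E\|f_{\hat k}-\tf\|^2\le C\inf_{k}\big\{\|f_k-\tf\|^2+r(1+L_k)(V_k+S_k)\big\}+\frac{C_1}{n}.
\end{equation}
Here $r>2$, the $L_k$ are weights, and $C_1$ is a sum over $\K$ which the weights must keep bounded. See also \cite{LL}.

Leading constants close to one are known for rules based on estimating the risk. For direct observations this goes back to Kneip \cite{Kneip}; see also \cite{BY}. For inverse problems it was obtained in \cite{CGPT,CG,Marteau}, and by Golubev \cite{Golubev} for ordered smoothers and an arbitrary spectrum. These results on inverse problems concern Gaussian noise and filters which are diagonal in the singular basis. Their criteria involve the unregularized solution $A^\dagger y$. As Golubev observes, the penalty for Tikhonov's method then grows like the square root of the dimension, and the same happens for Landweber's method. Aggregation \cite{Bellec} allows arbitrary linear estimators, but when it is applied to $A^\dagger y$ its remainder is proportional to $\|A^\dagger\|^2\log k_n$.

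Rules of Lepski\u{\i} type \cite{Lepskii,MP} use only differences of the estimators and avoid this dependence on the dimension. The closest results to ours are those of Spokoiny and Willrich \cite{SW}, for ordered families of linear estimators, and of Li and Werner \cite{SOLIT}. Their bounds pay an additional multiple of $V_k$, so the leading constant does not approach one. Rules based on the prediction error \cite{LW,BHR} control the reconstruction error of spectral methods under further conditions. For stochastic gradient descent, the discrepancy principle is studied in \cite{JJ,JPS}, where convergence and rates over source sets are obtained.

In this article we show that a leading constant arbitrarily close to one requires neither spectral structure nor any dependence on the dimension. It is enough that $\|(I-R_kA)g\|$ be nonincreasing in $k$ for every $g$. Under the noise assumption of \cite{FL}, for each $0<\nu\le1$ we construct $\hat k$ such that, for all $\tf\in F$,
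\begin{equation}\label{new}
\E\|f_{\hat k}-\tf\|^2\le\min_k\Big\{(1+\nu)\,\E\|f_k-\tf\|^2+\frac{CS_k}{\nu^3}\log^2\Big(e+\frac{nS_k}{\nu^5\sigma^2}\Big)\Big\}+\frac{\sigma^2}{n},
\end{equation}
with an absolute constant $C$. Compared with \eqref{old}, the variance has coefficient $1+\nu$ and the weights have disappeared. The operators $R_kA$ need not be selfadjoint or commute with each other. We are not aware of an earlier inequality with leading constant near one for this class of methods. We also treat nonmonotone spectral filters, and errors with $q>4$ moments.

Section 2 gives the assumptions on the noise and a deviation bound. Section 3 shows that the decrease of the bias between two iterates can be read from their difference; this is the main new step. Section 4 contains the selection rule, the oracle inequality and the lower bounds. Section 5 applies the result to particular iterations.

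\section{Preliminaries}

\subsection{Formulation of the problem and basic assumptions}

We divide \eqref{model} by $\sqrt n$, so that the empirical norm becomes the Euclidean norm, and we keep the letters $y$ and $A$. The model is then
\[
y=A\tf+\delta\xi,\qquad \delta=\sigma/\sqrt n,
\]
where $A:F\to\R^n$ is a bounded linear operator. The $\xi_i$ are independent, with mean zero and variance one. We assume one of the following conditions. Each comes with a function $\Lambda$.

\begin{itemize}
\item[(N1)] $\E\exp(|\xi_i/K|^\alpha)\le2$ for all $i$, where $0<\alpha\le2$. We put $\Lambda(z)=\log^{2/\alpha}(e+z)$.
\item[(N2)] $\E|\xi_i|^q\le K^q$ for all $i$, where $q>4$. We fix $\beta>2/(q-4)$ and put $\Lambda(z)=(1+z)^\beta$.
\end{itemize}

The moment condition of \cite{FL}, $\E|\xi_i|^j\le j!/2$ for $j\ge2$, implies (N1) with $\alpha=1$ and $K=2$. A \emph{noise constant} is a positive number depending only on $(K,\alpha)$ or on $(K,q,\beta)$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $\Tr$ for the usual trace.

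\subsection{Quadratic forms of the noise}

For a symmetric matrix $M$ and $t>0$ let
\[
\Gamma(M,t)=\big(|\xi^tM\xi-\Tr M|-t\big)_+ .
\]

\begin{lem}\label{dev}
There are noise constants $C_0\ge1$ and $\gamma>0$ with the following property. Let $a\ge0$, $w>0$ and $t\ge\max\{w,C_0a\Lambda(a/w)\}$. If $\|M\|\le a$ and $\|M\|_{\HS}^2\le at$, then
\[
\E\,\Gamma(M,t)\le w\,(w/t)^\gamma .
\]
\end{lem}

\begin{proof}
We may assume $a>0$. Put $u=t/a$ and $z=a/w$, so that $u\ge C_0\Lambda(z)\ge1$ and $uz=t/w$. Let $P(s)=\mathbb P(|\xi^tM\xi-\Tr M|\ge s)$. We must show that
\begin{equation}\label{goal}
\frac1t\int_t^\infty P(s)\,ds\le(uz)^{-1-\gamma}.
\end{equation}
Below, $c$ and $C$ are noise constants which do not depend on $C_0$.

Under (N1), the Hanson--Wright inequality of \cite{GSS} and \cite[Theorem 1.1]{Sambale} states that
\[
P(s)\le2\exp\Big(-c\min\big\{s^2/\|M\|_{\HS}^2,\ (s/\|M\|)^{\alpha/2}\big\}\Big).
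\]
For $s\ge t$ the minimum is at least $(s/a)^{\alpha/2}$. The left side of \eqref{goal} is therefore at most $Cu^{-2}\exp(-cu^{\alpha/2})$. Since $u^{\alpha/2}\ge C_0^{\alpha/2}\log(e+z)$, we obtain \eqref{goal} with $\gamma=1$ when $C_0$ is large.

Under (N2) we use the Fuk--Nagaev inequality \cite{Nagaev}. For independent centered $U_i$ and $r\ge2$, it states that
\[
\mathbb P\Big(\Big|\sum U_i\Big|\ge s\Big)\le C_rs^{-r}\sum\E|U_i|^r+2\exp\Big(-c_rs^2\Big/\sum\E U_i^2\Big).
\]
We apply it to $U_i=M_{ii}(\xi_i^2-1)$ with $r=q/2$. Here $\sum M_{ii}^2\le at$ and $\sum|M_{ii}|^{q/2}\le ta^{q/2-1}$, and the exponential term is at most $C(at/s^2)^{q/2}$.

The off-diagonal part is $2\sum_j\xi_j\sum_{i<j}M_{ij}\xi_i$. By the inequalities of Burkholder \cite{Burkholder} and Minkowski, martingale differences satisfy $\|\sum d_j\|_{L^q}^2\le C_q\sum\|d_j\|_{L^q}^2$. Applying this to the outer and to the inner sum bounds the $L^q$ norm of the off-diagonal part by $C\sqrt{at}$. Altogether,
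\[
P(s)\le C\big(ta^{q/2-1}s^{-q/2}+(at)^{q/2}s^{-q}\big),
\]
so the left side of \eqref{goal} is at most $Cu^{1-q/2}$. Define $\gamma$ by $\beta(q/2-2-\gamma)=1+\gamma$; it is positive because $\beta>2/(q-4)$. Then $u^{q/2-2-\gamma}\ge C_0^{(1+\gamma)/\beta}z^{1+\gamma}$, and \eqref{goal} follows when $C_0$ is large.
\end{proof}

\section{Regularization methods}

Let $R_k:\R^n\to F$, $k\in\K$, be nonrandom linear operators. Put $f_k=R_ky$ and $E_k=I-R_kA$. Since $f_k-\tf=-E_k\tf+\delta R_k\xi$, the risk of $f_k$ is $B_k+V_k$, where
\[
B_k=\|E_k\tf\|^2,\qquad V_k=\delta^2\Tr(R_k^*R_k).
\]
The spectral radius of its covariance is $S_k=\delta^2\|R_k\|^2\le V_k$. We consider two kinds of families.

\begin{itemize}
\item[(M)] \emph{Monotone methods:} $\|E_lg\|\le\|E_kg\|$ for all $g\in F$ and all $k\le l$.
\item[(S)] \emph{Spectral methods:} $R_k=Q_k(A^*A)A^*$, with arbitrary real functions $Q_k$.
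\end{itemize}

Let $F_0$ be the span of the ranges of $A^*$ and of all the $R_k$. The component of $\tf$ orthogonal to $F_0$ does not affect the data, and it adds the same amount to the loss of every $f_k$. For the upper bounds we may therefore replace $F$ by $F_0$ and assume that $F$ has finite dimension.

An unbiased estimator of $B_k-B_l$ requires, in general, the inversion of $A$. On the other hand, $f_l-f_k$ is a stable unbiased estimator of $(E_k-E_l)\tf$. The next theorem says that a quadratic form of moderate norm in this vector approximates $B_k-B_l$ with an error that is small relative to the biases.

\begin{thm}\label{comp}
Assume (M) or (S), and let $0<\eta\le1$. For each $k<l$ there is a selfadjoint operator $H_{kl}$ on $F$ with $\|H_{kl}\|\le200/\eta$ such that, for all $g\in F$,
\[
\Big|\,\|E_kg\|^2-\|E_lg\|^2-\big\langle(E_k-E_l)g,\,H_{kl}(E_k-E_l)g\big\rangle\Big|\le\eta\big(\|E_kg\|^2+\|E_lg\|^2\big).
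\]
\end{thm}

\begin{rem}
The proof constructs $H_{kl}$ explicitly from $E_k$, $E_l$ and $\eta$. Its first step under (M) is Douglas' factorization \cite{Douglas}. It then keeps a hyperbolic cross of blocks, a form of truncation which is used in \cite{RLTV} to estimate nonlinear functionals.
\end{rem}

\begin{proof}
Under (S), the operators $E_k$ and $E_l$ are selfadjoint with a common orthonormal eigenbasis. On a basis vector with eigenvalues $x$ and $x'$, let $H_{kl}$ act as $(x+x')/(x-x')$ if $|x-x'|>\frac\eta2|x+x'|$, and as $0$ otherwise. Then $\|H_{kl}\|\le2/\eta$. In the first case there is no error. In the second the error is $|x^2-x'^2|\le\eta(x^2+x'^2)$.

Now assume (M). The map $E_kg\mapsto E_lg$ is a well-defined contraction on the range of $E_k$. Extend it by zero on the orthogonal complement. This gives an operator $T$ with $\|T\|\le1$ and $E_l=TE_k$. Put
\[
X=I-T,\qquad D=I-T^*T\ge0 .
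\]
For $u=E_kg$ we have $(E_k-E_l)g=Xu$ and $\|E_kg\|^2-\|E_lg\|^2=\langle u,Du\rangle$. It therefore suffices to find a selfadjoint $H$ with $\|H\|\le200/\eta$ and $\|D-X^*HX\|\le\eta$.

For every $u\in F$,
\begin{equation}\label{key}
\|D^{1/2}u\|^2=\langle u-Tu,\,u+Tu\rangle\le2\|Xu\|\,\|u\| .
\end{equation}
Let $X=U|X|$ be the polar decomposition. The spectrum of $|X|$ lies in $[0,2]$. For $i\ge0$ let $P_i$ be the spectral projector of $|X|$ for the interval $(2^{-i},2^{1-i}]$. By \eqref{key}, $D$ vanishes on the kernel of $X$ and $\|D^{1/2}P_i\|\le2\cdot2^{-i/2}$. Hence
\[
D=\sum_{s\ge0}D_s,\qquad D_s=\sum_{i+j=s}P_iDP_j,\qquad\|P_iDP_j\|\le4\cdot2^{-(i+j)/2}.
\]
Each $D_s$ is selfadjoint. For fixed $s$, the blocks $P_iDP_{s-i}$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. The norm of their sum is thus the largest of their norms. The same is true after multiplication on both sides by the pseudoinverse $|X|^\dagger$, which commutes with $P_i$ and satisfies $\||X|^\dagger P_i\|\le2^i$. This gives
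\[
\|D_s\|\le4\cdot2^{-s/2},\qquad\big\||X|^\dagger D_s|X|^\dagger\big\|\le4\cdot2^{s/2}.
\]
Let $L$ be the least integer with $2^{L/2}\ge14/\eta$, and define
\[
H=U|X|^\dagger\Big(\sum_{s<L}D_s\Big)|X|^\dagger U^* .
\]
Then $X^*HX=\sum_{s<L}D_s$. Since $4/(1-2^{-1/2})<14$, we conclude that
\[
\|D-X^*HX\|\le14\cdot2^{-L/2}\le\eta,\qquad\|H\|\le14\cdot2^{(L-1)/2}\le196/\eta.\qedhere
\]
\end{proof}

\section{Oracle inequality for the regularized estimator}

\subsection{The adaptive estimator}

Fix $0<\nu\le1$ and $v>0$. The number $v$ is the remainder we allow; a natural choice is $v=\sigma^2/n$. Put
\[
N_k=1\ \text{ under (M)},\qquad N_k=\#\{l\in\K:S_l\le S_k\}\ \text{ under (S)}.
\]
If both conditions hold we use (M). With $C_0$ and $\gamma$ from Lemma \ref{dev}, let
\[
\eta=\frac{\nu}{40},\qquad h=\frac{200}{\eta},\qquad v_0=\frac{(1-2^{-\gamma})^2v}{100},\qquad a_k=\frac{8h^2S_k}{\eta},\qquad w_k=\frac{\eta^2v_0}{N_k^3},
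\]
and define the tolerances
\[
t_k=\eta V_k+C_0a_k\Lambda(a_k/w_k)+v_0 .
\]

First we reduce the set of candidates. Under (M), the \emph{level} of $k$ is $j=\lfloor\log_2(t_k/v_0)\rfloor$, and its \emph{type} is the pair $(j,\lfloor V_k/(2^jv_0)\rfloor)$. Let $\K'$ consist of the largest index of each type. Grids adapted to the variance are also used in \cite{SW,SOLIT}. Under (S), let $\K'=\K$.

Next we compare the candidates in pairs. For $k<l$ in $\K'$ put
\[
\hat D_{kl}=\langle f_l-f_k,\,H_{kl}(f_l-f_k)\rangle-\delta^2\Tr\big((R_l-R_k)^*H_{kl}(R_l-R_k)\big),
\]
and let $\hat D_{lk}=-\hat D_{kl}$ and $\hat D_{kk}=0$. Antisymmetric estimates of risk differences are familiar from $\rho$-estimation \cite{BBS}. Here we combine them through the equation
\begin{equation}\label{bellman}
b_k=\frac1{1+2\eta}\Big(\max_{l\in\K'}\big[\hat D_{kl}-3(t_k+t_l)+(1-2\eta)b_l\big]\Big)_+,\qquad k\in\K'.
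\end{equation}
This is the Bellman equation of a discounted problem. Its right side $\Phi(b)$ is order preserving, and it is a contraction in the maximum norm with ratio $(1-2\eta)/(1+2\eta)$. So \eqref{bellman} has a unique solution $\hat b$, which is obtained by iterating $\Phi$. It serves as a lower estimate of the squared biases. We select
\begin{equation}\label{rule}
\hat k=\arg\min_{k\in\K'}\big\{(1+2\eta)\hat b_k+\pen(k)\big\},\qquad\pen(k)=V_k+9t_k,
\end{equation}
taking the smallest minimizer in case of a tie.

\begin{thm}\label{main}
Assume (N1) or (N2), and (M) or (S). There is a noise constant $C$ such that, for every $\tf\in F$,
\[
\E\|f_{\hat k}-\tf\|^2\le\min_{k\in\K}\Big\{(1+\nu)\,\E\|f_k-\tf\|^2+\frac{CS_k}{\nu^3}\,\Lambda\Big(\frac{N_k^3S_k}{\nu^5v}\Big)\Big\}+v .
\]
In particular, under (M) and the noise assumption of \cite{FL}, the choice $v=\sigma^2/n$ gives \eqref{new}.
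\end{thm}

\begin{rem}
For monotone methods the theorem implies \eqref{old}, up to constants, for all weights $L_k\ge0$. The remainder in \cite{FL} is a multiple of $\sum_kS_k(x_k+1)e^{-x_k}$, where $x_k^2=drL_k(V_k/S_k+1)$ and $d$ is a constant. Take $\nu=1$ and $v=\sum_kS_ke^{-x_k}$. Then $S_k/v\le e^{x_k}$, and so
\[
S_k\log^2(e+S_k/v)\le S_k(x_k+2)^2\le8S_k+2drL_k(V_k+S_k).
\]
The projected problem of \cite{FL} is obtained by replacing $A$ with $\Pi_{Y_m}^nA$ and $\tf$ with its projection $\tf_m$. We do not use the argument of \cite{FL}. It passes from $\|R_kAg\|$ to $\|g\|$, which requires a lower bound on the least singular value of $R_kA$, and no such bound holds uniformly in $A$.
\end{rem}

\begin{rem}
The rule selects among iterates which have already been computed. It needs the matrices $R_k$ and one polar decomposition for each pair in $\K'$, none of which depends on the data. We make no claim about saving iterations, and the numerical constants are not tuned for practical use.
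\end{rem}

\begin{proof}
\emph{Step 1: the comparisons.} Let $k<l$ in $\K'$, and write $G=R_l-R_k$, $H=H_{kl}$ and $g=GA\tf=(E_k-E_l)\tf$. Then
\[
\hat D_{kl}=\langle g,Hg\rangle+2\langle z,\xi\rangle+\xi^tM\xi-\Tr M,\qquad z=\delta G^*Hg,\quad M=\delta^2G^*HG .
\]
Let $t=t_k+t_l$, and choose $m\in\{k,l\}$ with $S_m=\max(S_k,S_l)$. We have
\[
\delta^2\|G\|^2\le4S_m,\qquad\delta^2\|G\|_{\HS}^2\le2(V_k+V_l)\le2t/\eta,\qquad\|g\|^2\le2(B_k+B_l).
\]
Since $\|H\|\le h$, it follows that
\[
\|M\|\le a_m,\qquad\|M\|_{\HS}^2\le a_mt,\qquad\|z\|^2\le a_m\,\eta(B_k+B_l).
\]
Write $z=\sqrt{\eta(B_k+B_l)}\,u$ with $\|u\|^2\le a_m\le t$. Then
\[
2|\langle z,\xi\rangle|\le\eta(B_k+B_l)+\langle u,\xi\rangle^2\le\eta(B_k+B_l)+2t+\Gamma(uu^t,t).
\]
Together with Theorem \ref{comp}, this gives
\begin{equation}\label{pair}
|\hat D_{kl}-(B_k-B_l)|\le2\eta(B_k+B_l)+3(t_k+t_l)+Z_{kl},
\end{equation}
where $Z_{kl}=\Gamma(M,t)+\Gamma(uu^t,t)$. Lemma \ref{dev} applies to both $M$ and $uu^t$, with $a=a_m$ and $w=w_m$. Hence
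\begin{equation}\label{EZ}
\E Z_{kl}\le2w_m(w_m/t)^\gamma .
\end{equation}

The loss of a single iterate is treated in the same way. It equals $B_k+2\langle z,\xi\rangle+\xi^tM\xi$, now with $z=-\delta R_k^*E_k\tf$ and $M=\delta^2R_k^*R_k$. Here $\Tr M=V_k$, $\|M\|\le a_k$, $\|M\|_{\HS}^2\le S_kV_k\le a_kt_k$ and $\|z\|^2\le S_kB_k\le a_k\eta B_k$. Therefore
\begin{equation}\label{loss}
\|f_k-\tf\|^2\le(1+\eta)B_k+V_k+3t_k+Z_{kk},
\end{equation}
where $Z_{kk}\ge0$ satisfies \eqref{EZ} with $m=k$ and $t=t_k$.

\emph{Step 2: the total deviation.} Let $Z$ be the sum of the $Z_{kl}$ over $k\le l$ in $\K'$. Then \eqref{loss} and \eqref{pair} hold with $Z$ as last term, the latter for all ordered pairs $(k,l)$. We claim that
\begin{equation}\label{total}
\E Z\le18\,v_0(1-2^{-\gamma})^{-2}.
\end{equation}
Under (M), an index of level $j$ has $V_k\le t_k/\eta<2^{j+1}v_0/\eta$. So $\K'$ contains at most $3/\eta$ indices of each level. There are at most $9(j+1)/\eta^2$ pairs $k\le l$ whose larger level is $j$, and for these $t\ge2^jv_0$. By \eqref{EZ}, $\E Z\le18v_0\sum_{j\ge0}(j+1)2^{-j\gamma}$, which is \eqref{total}.

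Under (S), a given $m$ occurs in \eqref{EZ} for at most $N_m$ pairs. When the indices are arranged by increasing $S_m$, the $i$-th one has $N_m\ge i$. Thus $\E Z\le2v_0\sum_mN_m^{-2}\le4v_0$.

\emph{Step 3: the estimated biases.} Put $\bar b_k=B_k+Z/(4\eta)$. By \eqref{pair}, for all $k,l\in\K'$,
\[
\hat D_{kl}-3(t_k+t_l)+(1-2\eta)\bar b_l\le(1+2\eta)B_k+Z+(1-2\eta)\frac{Z}{4\eta}=(1+2\eta)\bar b_k .
\]
Thus $\Phi(\bar b)\le\bar b$. The iterates of $\Phi$ started at $\bar b$ decrease to $\hat b$, and so
\begin{equation}\label{super}
\hat b_k\le B_k+Z/(4\eta),\qquad k\in\K'.
\end{equation}

\emph{Step 4: the selected index.} Let $k\in\K'$. By \eqref{pair} on the left and \eqref{bellman} on the right,
\[
(1-2\eta)B_{\hat k}-(1+2\eta)B_k-3(t_{\hat k}+t_k)-Z\le\hat D_{\hat kk}\le(1+2\eta)\hat b_{\hat k}-(1-2\eta)\hat b_k+3(t_{\hat k}+t_k).
\]
We add $V_{\hat k}+3t_{\hat k}$ and then use \eqref{rule} and \eqref{super}:
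\begin{align*}
(1-2\eta)B_{\hat k}+V_{\hat k}+3t_{\hat k}
&\le(1+2\eta)B_k+6t_k+Z+\big[(1+2\eta)\hat b_{\hat k}+\pen(\hat k)\big]-(1-2\eta)\hat b_k\\
&\le(1+2\eta)B_k+4\eta\hat b_k+V_k+15t_k+Z\\
&\le(1+6\eta)B_k+V_k+15t_k+2Z .
\end{align*}

Now let $k\in\K$ be arbitrary. Under (M) there is $k'\in\K'$ of the same type with $k'\ge k$. It satisfies $B_{k'}\le B_k$, $V_{k'}\le V_k+t_k$ and $t_{k'}\le2t_k$. Under (S) take $k'=k$. Apply the last display to $k'$ and combine it with \eqref{loss} at $\hat k$. With $\kappa=(1+\eta)/(1-2\eta)<1.09$ we obtain
\[
\|f_{\hat k}-\tf\|^2\le\kappa\big[(1+6\eta)B_k+V_k+31t_k\big]+(2\kappa+1)Z .
\]
Since $\eta\le1/40$, we have $\kappa(1+31\eta)\le1+40\eta=1+\nu$. By \eqref{total}, $31\kappa v_0+(2\kappa+1)\E Z\le v$. The definition of $t_k$ now gives
\[
\E\|f_{\hat k}-\tf\|^2\le(1+\nu)(B_k+V_k)+34\,C_0a_k\Lambda(a_k/w_k)+v .
\]
Finally, $a_k$ and $a_k/w_k$ are constant multiples of $S_k/\nu^3$ and $N_k^3S_k/(\nu^5v)$. Multiplying the argument of $\Lambda$ by a constant changes its value by a bounded factor, and the theorem follows.
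\end{proof}

\subsection{Lower bounds}

In this subsection $\K=\{0,1\}$ and $r_k=B_k+V_k$. By a change of scale we take $\delta=1$.

For ordered smoothers in the direct problem, the price of the constant $1+\nu$ is of order $\nu^{-1}$ \cite{Kneip}. The first result shows that in Theorem \ref{main} the power $\nu^{-3}$ is the right one.

\begin{pro}\label{low1}
Let the noise be Gaussian. There are $c,\nu_0>0$ such that for each $\nu\le\nu_0$ there are an operator $A$ and a family satisfying (M) and (S), with $S_0=0$ and $S_1=1$, for which every selection rule $\hat k$ satisfies
\[
\sup_{\tf}\big\{\E\|f_{\hat k}-\tf\|^2-(1+\nu)\min(r_0,r_1)\big\}\ge c\,\nu^{-3}.
\]
\end{pro}

\begin{proof}
We use the mixture argument of minimax detection \cite{IS}. Let $N=\lfloor(48\nu)^{-4}\rfloor$ and $\epsilon=N^{-1/4}$. On $F=\R^{N+1}$ take $A=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$, $R_0=0$ and $R_1=I$. Both (M) and (S) hold.

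Put $\Delta=(2\epsilon-\epsilon^2)N/2$, so that $N^{3/4}/2\le\Delta\le N/2$. Consider $\tf=(\sqrt{N+1-\Delta},\theta)$ with $\theta=0$ or $\theta\in\{-1,1\}^N$. Then
\[
r_0=N+1-\Delta+\|\theta\|^2,\qquad r_1=N+1+(1-\epsilon)^2\|\theta\|^2\le3N .
\]
Thus $r_1-r_0=\Delta$ when $\theta=0$, and $r_0-r_1=\Delta$ in the other cases.

The $\chi^2$ divergence of the uniform mixture over $\theta\in\{-1,1\}^N$ from the law with $\theta=0$ is $\cosh^N(\epsilon^2)-1\le\sqrt e-1<1$. Their total variation distance is therefore at most $1/2$. Hence, for one of these signals, $\hat k$ takes the worse index with probability at least $1/4$.

The loss of $f_0$ is deterministic, and the loss of $f_1$ has variance at most $2(N+1)+4N\le8N$. For that signal,
\[
\E\|f_{\hat k}-\tf\|^2\ge\E\,r_{\hat k}-3\sqrt N\ge\min(r_0,r_1)+N^{3/4}/8-3\sqrt N .
\]
Since $\nu\min(r_0,r_1)\le3\nu N\le N^{3/4}/16$, the result follows for small $\nu$.
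\end{proof}

Next, (M) cannot be replaced by monotonicity up to a factor, however close to one that factor is.

\begin{pro}\label{low2}
For each $0<\epsilon<1$ there are an operator $A$ and a family with $\|E_1g\|\le\frac{1+\epsilon}{1-\epsilon}\|E_0g\|$ for all $g$, which has the following property. If a selection rule satisfies $\E\|f_{\hat k}-\tf\|^2\le C\min(r_0,r_1)+C'$ for all $\tf$, with $C'<\infty$, then $C\ge2/(1+(1-\epsilon)^2)>1$.
\end{pro}

\begin{proof}
Take $F=\R^2$, $n=1$, $Ag=g_1$ and $R_ky=(0,(-1)^k\epsilon y)$. Then $\|E_k-I\|=\epsilon$, which gives the stated inequality. The signals $(T,T)$ and $(T,-T)$ generate the same data. The first coordinate of $f_{\hat k}$ is zero, so the average of its losses at these two signals is at least $2T^2$. At both signals, $\min(r_0,r_1)=T^2(1+(1-\epsilon)^2)+\epsilon^2$. Let $T\to\infty$.
\end{proof}

Finally, the growth of $\Lambda$ cannot be reduced under (N1), nor the exponent $2/(q-4)$ under (N2). The proof is a constrained risk argument in the manner of Brown and Low \cite{BL}.

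\begin{pro}\label{low3}
Consider the class (N1) with $K=6^{1/\alpha}$, or the class (N2) with $K=3$. Let $\lambda$ be a nonnegative function. Suppose that for every $v>0$, every monotone method and every noise law in the class, some estimator has risk at most $\min_k\{2r_k+S_k\lambda(S_k/v)\}+v$ for all $\tf$. Then there are $c>0$ and arbitrarily large $z$ such that $\lambda(z)\ge c\log^{2/\alpha}z$, respectively $\lambda(z)\ge cz^{2/(q-4)}$.
\end{pro}

\begin{proof}
Let $L$ be large. Under (N1) put $p_L=\exp(-L^\alpha)$ and $n=1$. Under (N2) put $p_L=L^{-q}$ and $n=\lfloor L^2/64\rfloor$. Let $\xi_i$ be symmetric with values in $\{0,\pm2,\pm L\}$, with $\mathbb P(\xi_i=L)=p_L$, and with the mass at $\pm2$ chosen to give variance one. Then $\mathbb P(\xi_i=0)\ge3/4$. This law belongs to the class: in the first case $\E\exp|\xi_i|^\alpha\le2+e^4<2^6$ and Jensen's inequality applies, and in the second $\E|\xi_i|^q\le2+2^q/4\le3^q$.

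Take $A=I$ on $\R^n$, $R_0=0$, $R_1=I$ and $v=np_LL^2/9$, and let $\hat f$ be the corresponding estimator. Its risk at $0$ is at most $v$. Suppose that its risk at $Le_i$ is at most $L^2/16$ for each basis vector $e_i$. At that signal, $\mathbb P(\hat f_i\le L/2)\le1/4$, so $\mathbb P(\hat f_i>L/2\mid\xi_i=0)\ge1/2$. The conditional law of $y$ is the same as its law at $\tf=0$ given $\xi_i=L$. The risk at $0$ is therefore at least $np_LL^2/8>v$, a contradiction.

Hence $2n+\lambda(1/v)+v>L^2/16$, and so $\lambda(1/v)\ge L^2/32-1$. As $L\to\infty$ we have $v\to0$, with $1/v\le\exp(L^\alpha)$ in the first case and $1/v\asymp L^{q-4}$ in the second.
\end{proof}

\section{Regularization by iterative methods}

\subsection{Descent methods}

Consider an iteration
\begin{equation}\label{descent}
f_0=0,\qquad f_{k+1}=f_k+A^*W_k(y-Af_k),
\end{equation}
where the $W_k$ are nonrandom symmetric matrices with $0\le A^*W_kA\le2I$. Then $E_{k+1}=(I-A^*W_kA)E_k$, and the first factor is a contraction. So (M) holds, and Theorem \ref{main} applies with $N_k=1$, for every operator and any number of steps.

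The scheme \eqref{descent} contains the following methods.
\begin{itemize}
\item Landweber's method with variable steps: $W_k=\tau_kI$, $0<\tau_k\le2/\|A\|^2$.
\item Iterated Tikhonov regularization: $W_k=(AA^*+\alpha_kI)^{-1}$, $\alpha_k>0$.
\item Kaczmarz' method with any sequence of nonzero rows $i_k$ and relaxations $0<\omega_k\le2$: $W_k=\omega_k\|A^*e_{i_k}\|^{-2}e_{i_k}e_{i_k}^t$.
\item Block and multilevel methods: $W_k=\tau_k\Pi_k$, with arbitrary orthogonal projectors $\Pi_k$ and $0<\tau_k\le2/\|\Pi_kA\|^2$.
\end{itemize}
The last two are in general not spectral. If the $W_k$ are drawn at random independently of the noise, as in stochastic gradient descent, the theorem applies conditionally on them. The comparison is then with the best index for the sequence actually drawn.

Brakhage's and Nesterov's accelerations of Landweber's method need not be monotone, but they satisfy (S). Methods whose coefficients depend on $y$, such as conjugate gradients, are not covered.

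\subsection{Landweber and Kaczmarz iterations}

We now show that in mildly ill-posed problems the term containing $S_k$ can be absorbed, also for methods which are not spectral. Assume that the nonzero singular values $s_1\ge\dots\ge s_d$ of $A$ satisfy
\begin{equation}\label{poly}
c_1j^{-p}\le s_j\le c_2j^{-p},\qquad p>1/2,
\end{equation}
and fix $0<\tau\le\|A\|^{-2}$. A \emph{sweep} partitions $\{1,\dots,n\}$ into blocks $J$ and performs, for each block in turn, the update
\[
g\leftarrow g+\tau A_J^*(y_J-A_Jg),
\]
where $A_J$ and $y_J$ consist of the rows in $J$. The partition and its order may change from sweep to sweep, but they do not depend on the data. Let $f_k$ be the result of $k$ sweeps started at $0$. A single block gives Landweber's method. Blocks of size one give Kaczmarz' method with constant step, in cyclic or reshuffled order.

\begin{cor}\label{sweeps}
Assume \eqref{poly}. Assume either (N1), or (N2) with $q>4p+4$ and $\beta<1/(2p)$. Let $\hat k$ be the rule \eqref{rule} with parameters $\nu/2$ and $v=\sigma^2/n$. Then, for every $\tf\in F$,
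\[
\E\|f_{\hat k}-\tf\|^2\le(1+\nu)\min_{k\in\K}\E\|f_k-\tf\|^2+\frac{C}{\nu^{c}}\,\frac{\sigma^2}{n},
\]
where $C$ and $c$ depend only on $p$, $c_1$, $c_2$, $\tau$ and the parameters of the noise condition.
\end{cor}

\begin{proof}
Multiplying $A$ and $y$ by $\sqrt\tau$, we may assume that $\tau=1$ and $\|A\|\le1$. Put $x=\min(k,s_d^{-2})$. We shall prove that
\begin{equation}\label{two}
\|R_k\|^2\le Cx,\qquad x^{1+1/(2p)}\le C\big(1+\Tr R_k^*R_k\big).
\end{equation}

Consider one sweep, leading from $g$ to $g'$. Let $g_J$ be the current iterate when block $J$ is reached, and let $z\in\R^n$ collect the residuals $z_J=y_J-A_Jg_J$. Then $g'=g+A^*z$ and $z=y-Ag-Lz$, where $L$ is the strictly lower block triangular part of $AA^*$ for the order of the sweep. We have $\|L\|\le\|AA^*\|_{\HS}\le\Tr AA^*$. The update for block $J$ increases the squared norm of the iterate by
\[
2\langle y_J-z_J,z_J\rangle+\|A_J^*z_J\|^2\le2\langle y_J,z_J\rangle-\|z_J\|^2 .
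\]
With $b=1+c_2^2\sum_{j\ge1}j^{-2p}$ we obtain
\begin{equation}\label{energy}
\|g'\|^2\le\|g\|^2+2\langle y,z\rangle-\|z\|^2,\qquad\|Ag\|\le\|y\|+b\|z\| .
\end{equation}

The iterates started at $0$ lie in the range of $A^*$, where $\|Ag\|\ge s_d\|g\|$. For them \eqref{energy} gives
\[
\|g'\|^2\le\|g\|^2+2\|y\|^2-\tfrac12\|z\|^2\le\Big(1-\frac{s_d^2}{4b^2}\Big)\|g\|^2+3\|y\|^2 .
\]
Iterating yields $\|R_k\|^2\le3\min(k,4b^2s_d^{-2})$, the first bound in \eqref{two}.

For the second bound, let $\phi$ and $\psi$ be unit singular vectors, $A\phi=s\psi$ and $A^*\psi=s\phi$, with $s^{-2}\le k$. Run the sweeps with $y=0$ from the starting point $\phi$. After $i$ sweeps the iterate is $g_i=E_i\phi$. Let $z_i$ be the residual vector of the $i$-th sweep, $u_i=\langle g_i,\phi\rangle$ and $\epsilon=(1-u_k^2)^{1/2}$. By \eqref{energy},
\[
\sum_{i\le k}\|z_i\|^2\le\epsilon^2,\qquad|u_i-u_{i-1}|\le s\|z_i\|,\qquad|u_{i-1}|\le\frac{\|Ag_{i-1}\|}{s}\le\frac{b\|z_i\|}{s}.
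\]
Let $\ell=\lceil s^{-2}\rceil$, so that $\ell\le k$ and $1\le s^2\ell\le2$. One of the last $\ell$ sweeps, say the $i$-th, has $\|z_i\|\le\epsilon/\sqrt\ell\le s\epsilon$. By the Cauchy--Schwarz inequality,
\[
|u_k|\le|u_{i-1}|+s\sum_{j=i}^k\|z_j\|\le b\epsilon+s\sqrt\ell\,\epsilon\le(b+2)\sqrt{1-u_k^2}.
\]
Hence $1-u_k\ge c_b$, where $c_b>0$ depends only on $b$. It follows that
\[
s\|R_k\psi\|=\|\phi-g_k\|\ge1-u_k\ge c_b .
\]
Every $j\le(c_1^2x)^{1/(2p)}$ satisfies $j\le d$ and $s_j^{-2}\le k$. Summing over these $j$ gives $\Tr R_k^*R_k\ge c_b^2c_2^{-2}\sum j^{2p}$, which proves the second bound in \eqref{two}.

Under either noise condition, $\Lambda(z)\le C(1+z)^\beta$ for some $\beta<1/(2p)$. By \eqref{two} and Young's inequality, the additional term in Theorem \ref{main} is at most
\[
C\delta^2\nu^{-3-5\beta}(1+x)^{1+\beta}\le\frac\nu2V_k+C\nu^{-c}\delta^2 .
\]
The result follows from Theorem \ref{main}.
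\end{proof}

\begin{rem}
No smoothness of $\tf$ is assumed in Corollary \ref{sweeps}. With $\nu=1/\log n$, the risk of $f_{\hat k}$ is at most $1+o(1)$ times that of the best iterate, whenever the latter is at least $n^{-1+\epsilon}$ for some $\epsilon>0$. For Landweber's method and $\tf=(A^*A)^\mu\omega$ with $\|\omega\|\le\rho$, the standard bounds are $B_k\le Ck^{-2\mu}$ and $V_k\le C\delta^2k^{1+1/(2p)}$. If $k_n\ge n$, the estimator therefore attains the rate $n^{-4\mu p/(4\mu p+2p+1)}$ considered in \cite{FL}, for every $\mu>0$ and without knowledge of $\mu$ or $\rho$.
\end{rem}

\end{document}
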